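# Extreme point local solutions in quasiconcave bilevel programming: a short proof and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Calvete and Galé showed that a quasiconcave bilevel program over a bounded polyhedron has a local solution at an extreme point, provided that linear independence and the strong second-order sufficient condition hold at every local solution of every second level problem. We prove this in a few lines. The proof reveals that the hypothesis can hold only when there are no first level variables, and an example shows that its natural relaxation makes the theorem false.

We therefore also prove the conclusion under a weaker hypothesis that allows first level variables: the second level local solutions are strict and their graph is closed. This proof is also short, and it needs no derivatives, constraint qualifications or sensitivity analysis.

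**Keywords:** Bilevel programming, quasiconcavity, semi-local solution, strict local minimum, extreme point

**AMS Classification:** 90C26, 90C30

## 1 Introduction

In a bilevel program, a first level decision maker chooses $x_1\in\mathbb R^{n_1}$ and a second level decision maker replies with $x_2\in\mathbb R^{n_2}$. Write $x=(x_1,x_2)$, and let
$$S=\{x:\ g_j(x)=a_j^Tx_1+b_j^Tx_2-c_j\le 0,\ j=1,\dots,m\}$$
be a non-empty bounded polyhedron, with projection $S_1$ onto $\mathbb R^{n_1}$. Throughout, $f_1$ and $f_2$ are continuous and quasiconcave on $S$. The quasiconcave bilevel programming (QCBP) problem is
$$\text{Minimize } f_1(x)\quad\text{subject to: } x\in \mathrm{IR}. \tag{1}$$
Here the induced region IR consists of the points $x\in S$ for which $x_2$ is a local solution to
$$\text{Minimize } f_2(x_1,\cdot)\quad\text{on } S(x_1)=\{x_2:(x_1,x_2)\in S\}. \tag{2}$$
For each $x_1\in S_1$, problem (2) has a global solution, so IR is non-empty.

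Extreme point optimality is classical for linear bilevel problems [1]. Calvete and Galé [2] extended it to quasiconcave objectives when the reply is a unique global solution to (2). Calvete, Galé, Dempe and Lohse [4] showed that it can fail without uniqueness.

For local replies, Calvete and Galé [3, Theorem 9] assume a regularity condition, called (R) below, and conclude that some extreme point of $S$ is a local solution to (1). Their proof goes through a sensitivity theorem of Falk and Liu [5] and five lemmas on the geometry of IR. We know of no other proof.

This paper gives two short ones.

* Theorem 7 is the statement of [3], with no added assumption. Its proof uses only Lemma 4 and the classical second-order sufficiency test. It is short because (R) forces $n_1=0$.
* Theorem 6 gives the same conclusion for any $n_1$, assuming only that IR is closed and that all local solutions to (2) are strict. This hypothesis follows from (R), and neither half of it can be dropped. The proof rests on one elementary lemma.

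The plan of showing that IR is a union of faces comes from [2, 3]. What is different here is Lemma 5, which replaces sensitivity analysis by a comparison of function values on a small sphere. In related work on smooth problems, Jiang, He, Hong and Zhang [7] show that regularity at every first level decision is a restrictive requirement. They also observe that branches of local minimizers can end abruptly, and that global statements about them need closedness as well as local continuation.

Section 2 presents three examples. Section 3 states (R) and shows how restrictive it is. Section 4 proves the two theorems, and section 5 concludes.

## 2 What can go wrong when the second level has several local solutions?

Take $n_1=n_2=1$, $S=[-1,1]^2$ and $f_1=-(x_1+x_2)^2$. We consider three second level objectives, each quasiconcave on $S$.

**(a)** Let $f_2=-x_2^2$. Every $x_1$ has the two strict local replies $x_2=\pm1$. Thus IR is the union of two edges, and $f_1$ is least at the extreme points $\pm(1,1)$.

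**(b)** Let $f_2=-(x_2-2x_1)^2$. This function is strictly concave in $x_2$, so only $x_2=\pm1$ can be local solutions to (2). The point $x_2=1$ is one exactly when $2x_1<1$, and $x_2=-1$ is one exactly when $2x_1>-1$. Hence
$$\mathrm{IR}=\big([-1,\tfrac12)\times\{1\}\big)\cup\big((-\tfrac12,1]\times\{-1\}\big).$$
All replies are strict, but IR is not closed. On each of the two segments, $f_1$ decreases strictly towards the missing endpoint. So (1) has no local solution at all.

**(c)** Let $f_2=-x_1/(x_2+2)$. Then
$$\mathrm{IR}=\big([-1,0]\times\{1\}\big)\cup\big(\{0\}\times[-1,1]\big)\cup\big([0,1]\times\{-1\}\big).$$
This set is closed, but the replies to $x_1=0$ are not strict. The only extreme points of $S$ in IR are $\pm(1,-1)$. The function $f_1$ vanishes there and is negative at all other nearby points of IR. So no extreme point is a local solution to (1).

We shall see that failure of closedness and failure of strictness are the only obstacles.

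## 3 Local optimality and the regularity condition

The following notions of local optimality are those of Falk and Liu [5], as used in [3].

**Definition 1.** *The points of* IR *are called semi-local solutions. A semi-local solution $x$ is strict if $x_2$ is a strict local solution to (2).*

**Definition 2.** *A point $x\in\mathrm{IR}$ is a local solution to (1) if $f_1(x)\le f_1(y)$ for all $y\in \mathrm{IR}$ in some neighborhood of $x$.*

For $x\in S$, let $J(x)=\{j:g_j(x)=0\}$. The *linear independence* condition (LI) holds at $x$ if the vectors $b_j$, $j\in J(x)$, are linearly independent.

Suppose that $f_2$ is $C^2$ near $x$. The *strong second-order sufficient condition* (SSOSC) holds at $x$ if there are multipliers $u_j\ge0$, $j\in J(x)$, such that
$$\nabla_{x_2}f_2(x)+\sum_{j\in J(x)}u_jb_j=0,$$
and $v^T\nabla^2_{x_2x_2}f_2(x)\,v>0$ for every $v\neq0$ orthogonal to all $b_j$ with $u_j>0$.

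The only result we need from nonlinear programming is the usual sufficiency test.

**Theorem 3** (see [6])**.** *If SSOSC holds at $x\in S$, then $x_2$ is a strict local solution to (2).*

The hypothesis of [3] is:

> **(R)** LI and SSOSC hold at every point of IR.

In [3], problem (2) is also required to have a local solution for each $x_1\in S_1$, which is automatic.

It is a standard fact that LI keeps a system feasible when its parameter is perturbed. On a bounded $S$, this has the following consequence.

**Lemma 4.** *If LI holds at every point of* IR*, then $n_1=0$.*

*Proof.* Suppose that $n_1\ge1$, and take a non-zero $e\in\mathbb R^{n_1}$. Let $x_1$ maximize $e^Tx_1$ on the compact set $S_1$, and let $x_2$ be a global solution to (2), so that $x\in\mathrm{IR}$. By LI, the system
$$b_j^Tw=-1-a_j^Te,\qquad j\in J(x),$$
has a solution $w$. Every active constraint decreases along $(e,w)$, so $x+t(e,w)\in S$ for small $t>0$. This contradicts the choice of $x_1$. □

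The natural way to relax (R) is to exempt from LI the constraints that do not involve $x_2$. Alternatively, one could require LI only when $x_1$ is interior to $S_1$, or take the gradients with respect to all of $x$.

Example (b) satisfies all three versions. At each of its semi-local solutions, exactly one bound on $x_2$ is active. Its multiplier, $2(1-2x_1)$ or $2(1+2x_1)$, is positive, so SSOSC holds as well. Nevertheless, (1) has no local solution. **Under any of these relaxations, the theorem of [3] is false.**

The step of [3] that breaks down is the end of the proof of its Lemma 6, where a limit of points of IR is taken to belong to IR.

## 4 Extreme points as local solutions to the QCBP problem

In view of section 2, we consider the following hypothesis:

> **(C)** IR is closed, and all of its points are strict.

Example (a) satisfies (C) with $n_1=1$. By Theorem 3, (C) holds whenever SSOSC holds on the closure of IR, whether or not LI does.

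**Lemma 5.** *Let $x\in\mathrm{IR}$ be strict. Then every $y\in S$ that is close enough to $x$ and satisfies $J(y)=J(x)$ belongs to* IR*.*

*Proof.* Put $J=J(x)$, and consider the closed cone
$$K=\{(0,v):\ b_j^Tv\le0\ \text{ for all } j\in J\}.$$
Choose $r>0$ so small that the constraints outside $J$ hold strictly within distance $2r$ of $x$. Then, for $y\in S$ with $J(y)=J$ and $\|y-x\|\le r$, and for $d=(0,v)$ with $\|d\|\le r$,
$$y+d\in S\iff d\in K. \tag{3}$$

Since $x$ is strict, we may also take $r$ so small that $f_2(x+d)>f_2(x)$ for all $d$ in the compact set $\Sigma=\{d\in K:\|d\|=r\}$. As $f_2$ is uniformly continuous on $S$, it follows that
$$f_2(y+d)>f_2(y)\quad\text{for all } d\in\Sigma$$
once $y$ is close enough to $x$.

By (3), any other point of $S$ with first component $y_1$ and within distance $r$ of $y$ has the form $y+td$, with $d\in\Sigma$ and $0<t\le1$. Quasiconcavity gives
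$$f_2(y+td)\ge\min\{f_2(y),\,f_2(y+d)\}=f_2(y).$$
Hence $y\in \mathrm{IR}$. □

**Theorem 6.** *Under* (C)*,* IR *is a union of faces of $S$, and $f_1$ attains its minimum over* IR *at an extreme point of $S$. In particular, this extreme point is a local solution to (1).*

*Proof.* Fix $x\in\mathrm{IR}$, and let $G=\{y\in S:J(y)=J(x)\}$. This set is convex, and its closure is the face $F=\{y\in S:J(y)\supseteq J(x)\}$.

The non-empty set $\mathrm{IR}\cap G$ is closed in $G$ by (C), and open in $G$ by Lemma 5. Since $G$ is connected, $G\subset\mathrm{IR}$. Since IR is closed, $F\subset \mathrm{IR}$. Thus IR is a union of faces.

Now $x$ is a convex combination of extreme points of $F$, and these are extreme points of $S$ lying in IR. By quasiconcavity, one of them has an $f_1$ value of at most $f_1(x)$. Therefore the best of the finitely many extreme points of $S$ in IR minimizes $f_1$ over IR. □

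Examples (b) and (c) show that neither half of (C) can be omitted.

We now prove the theorem of Calvete and Galé as stated in [3]. The argument is independent of Lemma 5 and Theorem 6.

**Theorem 7.** *Under* (R)*, some extreme point of $S$ is a local solution to (1), and it even minimizes $f_1$ over* IR*. Moreover,* (R) *implies* (C)*.*

*Proof.* By Lemma 4, $n_1=0$. By Theorem 3, every $x\in\mathrm{IR}$ is then a strict local minimizer of $f_2$ on $S$.

Such a point is extreme. Otherwise $x\pm d\in S$ for arbitrarily small $d\ne0$, and quasiconcavity gives
$$f_2(x)\ge\min\{f_2(x+d),\,f_2(x-d)\},$$
contrary to strictness.

So IR is a non-empty finite set of extreme points of $S$, all of them strict. In particular, (C) holds, and any point of IR with the least value of $f_1$ is as required. □

In [3], the induced region is defined through isolated local solutions to (2). Under (C), and hence under (R), this is the same set as ours. Indeed, the argument just given shows that strict local solutions to (2) are extreme points of $S(x_1)$. They are therefore finite in number, and so isolated.

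## 5 Conclusions

The extreme point theorem of [3] is true as stated and has a very short proof, but its regularity condition excludes every problem with a first level variable. Relaxing the linear independence requirement in the natural ways makes the theorem false, because the induced region need not be closed.

When the induced region is closed and the second level local solutions are strict, the conclusion holds for any number of first level variables. It follows from continuity, quasiconcavity and the connectedness of a convex set. For such problems, (1) can be solved by examining the extreme points of $S$ that lie in IR.
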